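\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\dott}{\langle}{\rangle}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{ByGARS++: A Convergence Proof with Two Scalar Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Regatti, Chen and Gupta that ByGARS++, a distributed stochastic gradient method with reputation scores, converges almost surely for strongly convex losses under any number of multiplicative noise adversaries. The original proof reduces the claim to a general theorem on two-timescale stochastic approximation. Ours compares two scalars, the squared distance to the minimizer and a weighted sum of the scores, by applying one elementary lemma on real sequences twice. The only limit theorem it cites is the convergence of $L^2$-bounded martingales. It covers all the step sizes of the original theorem and does not need the gradient to be Lipschitz.
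\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning, a server updates a model using gradients reported by workers, some of which may be faulty or hostile. Regatti, Chen and Gupta \cite{bygars} proposed to weight each report by a real-valued \emph{reputation score}, learned from auxiliary data held by the server. A worker that reverses its gradient then earns a negative score and becomes useful again. Their main theorem \cite[Theorem 2]{bygars} states that the resulting algorithm, ByGARS++, converges almost surely to the minimizer $\w_*$ of a strongly convex loss $F$, provided that its iterates stay bounded. All the workers may be adversarial.

The difficulty is that the parameters $\w_t$ and the scores $\bq_t$ evolve together, and a bad score vector sends the parameters uphill. The proof in \cite{bygars} introduces a differential equation for each of the two sequences, shows that both equations are globally asymptotically stable, and checks that the vector fields and the equilibrium scores are locally Lipschitz. The passage from these equations to the random iterates, which is the main work, is left to a theorem of Tadi\'c \cite{tadic}.

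Our observation is that one never needs to know where the scores go. Let $\bk$ be the vector of the workers' mean multipliers. The scores affect the expected parameter update only through the number $s_t=\bk^T\bq_t$, and a lower bound on this number is enough. Up to noise, $s_t$ is a running average of $\norm{\bk}^2\norm{\nabla F(\w_t)}^2$. By strong convexity, this quantity is at least $bx_t$, where $x_t=\norm{\w_t-\w_*}^2$ and $b>0$ is a constant. We therefore compare $s_t$ with $bx_t$, whose increments are found by expanding a square. Since $x_t$ moves slowly, we get $s_t\ge bx_t-o(1)$, and this forces $x_t$ to zero.

\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}[leftmargin=0.5cm]\itemsep 0em
    \item We prove the convergence theorem of \cite{bygars} in about a page, including the part previously delegated to \cite{tadic}. No differential equation, stability theory or stochastic approximation theorem is used.
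    \item The proof makes no use of the continuity of $\nabla F$, so the local Lipschitz hypothesis can be dropped.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Byzantine SGD:} Krum \cite{blanchard} and the coordinate-wise median \cite{yin} require an honest majority. Cao and Lai \cite{cao} and Xie et al.\ \cite{zeno} avoid this requirement by screening the reports against auxiliary data, whereas \cite{bygars} uses such data to reweight them. The algorithm, the model and the theorem below are from \cite{bygars}, as are the noise terms $u_t$ and $v_t$ in the proof. We know of no earlier proof of the theorem other than the one given there.

\medskip
\noindent\textbf{Two-timescale stochastic approximation:} Borkar \cite{borkar} introduced the method of analyzing the fast iterate first and the slow iterate second, each through a limiting differential equation; see also Tadi\'c \cite{tadic} and, for Markovian noise, Mahadevan et al.\ \cite{mahadevan}. We keep this order. Doan \cite{doan} and Vidyasagar \cite{vidyasagar} give martingale proofs, in which a Lyapunov function involving the distance from the fast iterate to its equilibrium is combined with the Robbins--Siegmund theorem. Their results do not cover ByGARS++. Both assume global Lipschitz conditions, together with hypotheses that make the slow equation exponentially stable. For one honest worker and $F(w)=w^2/2$, the slow equation of ByGARS++ is $\dot w=-w^3$, which is not exponentially stable. In the notation below, \cite{doan} also requires $\sum\gamma_t^2/\alpha_t<\infty$.

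\medskip
\noindent\textbf{Pathwise arguments:} Showing that a noise series converges, and then reasoning about real sequences on a fixed sample path, goes back at least to Derman and Sacks \cite{derman}. Our Lemma~\ref{lem:seq} is a standard tool of this kind. Close variants appear in Xu \cite{xu} and in Karandikar et al.\ \cite[Lemma 10]{karandikar}, and we include its short proof. What we add is the one-sided comparison of $s_t$ with $bx_t$, which lets this lemma handle both timescales.

\section{Problem setup}
\label{sec:problem}

A server and $m$ workers seek to minimize a population loss $F:\R^d\to\R$. In round $t=0,1,\ldots$, the server holds parameters $\w_t\in\R^d$, and we write $g_t=\nabla F(\w_t)$. Let $\F_t$ be the $\sigma$-algebra generated by $\w_0$ and the randomness of the rounds before $t$, and let $\E_t=\E[\,\cdot\,|\F_t]$.

Worker $i$ computes an unbiased estimate $\tilde h_{t,i}$ of $g_t$ and reports $h_{t,i}=\tilde\kappa_{t,i}\tilde h_{t,i}$. The multiplier $\tilde\kappa_{t,i}$ is an independent draw from a fixed bounded distribution with mean $\kappa_i$, and it equals $1$ for an honest worker. The reports form the rows of a matrix $H_t\in\R^{m\times d}$. From its auxiliary data, the server computes its own estimate $\nabla L_t(\w_t)$. As in \cite{bygars}, this estimate satisfies $\E_t\nabla L_t(\w_t)=g_t$ and is conditionally independent of $H_t$ given $\F_t$. We use the Euclidean norm for vectors and the Frobenius norm for matrices.

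\section{Algorithm}
\label{sec:algorithm}

ByGARS++ maintains scores $\bq_t\in\R^m$, starting from $\bq_0=\mathbf{0}$. Given positive deterministic step sizes $\gamma_t$ and $\alpha_t$, it performs the updates
\begin{equation}\label{eqn:update}
\begin{split}
    \w_{t+1}&=\w_t-\gamma_tH_t^T\bq_t,\\
    \bq_{t+1}&=(1-\alpha_t)\bq_t+\alpha_tH_t\nabla L_t(\w_t).
\end{split}
\end{equation}
Thus a worker's score is a running average of the inner products of its reports with the server's estimates.

\section{Convergence of ByGARS++}
\label{sec:convergence}

We state the two assumptions of \cite{bygars}, keeping only the parts that we need.

\begin{Assumption}\label{ass:loss}
The loss $F$ is differentiable and $c$-strongly convex for some $c>0$, with minimizer $\w_*$. The gradients are bounded in the following sense: for some nondecreasing $B:[0,\infty)\to[0,\infty)$ and all $t$, both $\E_t\norm{H_t}^2$ and $\E_t\norm{\nabla L_t(\w_t)}^2$ are at most $B(\norm{\w_t})$.
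\end{Assumption}

\begin{Assumption}\label{ass:workers}
There is a fixed nonzero vector $\bk=[\kappa_1,\ldots,\kappa_m]^T$ such that $\E_th_{t,i}=\kappa_ig_t$ for all $t$ and $i$.
\end{Assumption}

Assumption~\ref{ass:workers} covers the benign, scaled and random workers of \cite{bygars}. Assumption~\ref{ass:loss} spells out the ``bounded gradients'' hypothesis of that paper. The hypothesis is used there, as it is here, to bound the conditional second moments of the noise, so it has to be read as applying to the stochastic gradients (see Appendix~\ref{app:noise}). We ask for a bound only in mean square and only on bounded sets. A constant $B$ is a special case, but no strongly convex function has a bounded gradient on all of $\R^d$.

\begin{theorem}[{\cite[Theorem 2]{bygars}}]\label{thm:main}
Let Assumptions~\ref{ass:loss} and~\ref{ass:workers} hold, and let the step sizes satisfy
\[
    \sum_t\alpha_t=\sum_t\gamma_t=\infty,\qquad \sum_t(\alpha_t^2+\gamma_t^2)<\infty,\qquad \gamma_t/\alpha_t\to0 .
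\]
Then $\w_t\to\w_*$ almost surely on the event that $\{\w_t\}$ and $\{\bq_t\}$ are bounded. In particular, if they are bounded almost surely, then $\w_t\to\w_*$ almost surely.
\end{theorem}

We use one textbook fact \cite[Section 12.1]{williams}: a series of martingale differences $\xi_t$ with $\sum_t\E\xi_t^2<\infty$ converges almost surely. No result of \cite{bygars} is used. This includes its separate claim that every update is a descent direction in expectation, which can fail (see Appendix~\ref{app:tolerance}).

\paragraph{Proof of Theorem~\ref{thm:main}}
We begin with the lemma on real sequences.

\begin{lemma}\label{lem:seq}
Let $a_t>0$, $a_t\to0$ and $\sum_ta_t=\infty$, and let $\sum_t\xi_t$ be a convergent real series. If real numbers $z_t$ satisfy
\[
    z_{t+1}\le(1-a_t)z_t+o(a_t)+\xi_t,
\]
then $\limsup_tz_t\le0$.
\end{lemma}

\begin{proof}
Put $y_t=z_t+\sum_{k\ge t}\xi_k$. Then $y_t-z_t\to0$ and $y_{t+1}\le(1-a_t)y_t+o(a_t)$. Given $\eta>0$, for all large $t$ we thus have $a_t<1$ and $y_{t+1}-\eta\le(1-a_t)(y_t-\eta)$. The product of these factors $1-a_t$ tends to zero because $\sum_ta_t=\infty$, so $\limsup_ty_t\le\eta$.
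\end{proof}

\noindent\emph{Two scalar recursions.} Define
\[
    x_t=\norm{\w_t-\w_*}^2,\qquad s_t=\bk^T\bq_t,\qquad p_t=\dott{g_t,\w_t-\w_*},\qquad b=c^2\norm{\bk}^2>0 .
\]
Strong convexity gives $p_t\ge cx_t$, and hence $\norm{\bk}^2\norm{g_t}^2\ge bx_t$ by the Cauchy--Schwarz inequality. Let $u_t=s_tg_t-H_t^T\bq_t$ and $v_t=H_t\nabla L_t(\w_t)-\bk\norm{g_t}^2$. Expanding $\norm{\w_{t+1}-\w_*}^2$ and $\bk^T\bq_{t+1}$ by \eqref{eqn:update}, we obtain
\begin{align}
    x_{t+1}&=x_t-2\gamma_ts_tp_t+e_t, & e_t&=2\gamma_t\dott{u_t,\w_t-\w_*}+\gamma_t^2\norm{H_t^T\bq_t}^2,\label{eqn:x}\\
    s_{t+1}&\ge(1-\alpha_t)s_t+\alpha_tbx_t+e_t', & e_t'&=\alpha_t\bk^Tv_t.\label{eqn:s}
\end{align}

\noindent\emph{The error series converge.} By the two assumptions and the conditional independence of $H_t$ and $\nabla L_t(\w_t)$, we have $\E_tu_t=0$, $\E_tv_t=0$ and
\begin{equation}\label{eqn:moments}
    \E_t\norm{u_t}^2\le\E_t\norm{H_t^T\bq_t}^2\le B(\norm{\w_t})\norm{\bq_t}^2,\qquad \E_t\norm{v_t}^2\le B(\norm{\w_t})^2 .
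\end{equation}
Fix a positive integer $R$, and multiply $e_t$ and $e_t'$ by the $\F_t$-measurable indicator of $\{\norm{\w_t}+\norm{\bq_t}\le R\}$. The first term of $e_t$ then becomes a martingale difference with second moment $O(\gamma_t^2)$, and $e_t'$ becomes one with second moment $O(\alpha_t^2)$. The second term of $e_t$ becomes a nonnegative variable with mean $O(\gamma_t^2)$. All three resulting series therefore converge almost surely. On a bounded path, some $R$ makes every indicator equal to $1$. Hence $\sum_te_t$ and $\sum_te_t'$ converge on almost every bounded path.

Fix such a path. Along it $s_t$ and $p_t$ are bounded, since $\norm{g_t}^2\le B(\norm{\w_t})$ by Jensen's inequality.

\medskip
\noindent\emph{The scores are large enough.} Subtracting \eqref{eqn:s} from $b$ times \eqref{eqn:x} gives
\[
    bx_{t+1}-s_{t+1}\le(1-\alpha_t)(bx_t-s_t)-2b\gamma_ts_tp_t+(be_t-e_t').
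\]
The middle term is $O(\gamma_t)=o(\alpha_t)$. Lemma~\ref{lem:seq} with $a_t=\alpha_t$ yields
\begin{equation}\label{eqn:lower}
    s_t\ge bx_t-o(1).
\end{equation}

\noindent\emph{The distance tends to zero.} Fix $\eps>0$. Since $p_t$ is bounded and $p_t\ge cx_t\ge0$, multiplying \eqref{eqn:lower} by $p_t$ gives
\[
    s_tp_t\ge bc\,x_t^2-o(1)\ge bc\,\eps(x_t-\eps)-o(1).
\]
We substitute this into \eqref{eqn:x} and get
\[
    x_{t+1}-\eps\le(1-2bc\,\eps\gamma_t)(x_t-\eps)+o(\gamma_t)+e_t .
\]
Lemma~\ref{lem:seq} with $a_t=2bc\,\eps\gamma_t$ yields $\limsup_tx_t\le\eps$. As $\eps$ was arbitrary, $\w_t\to\w_*$. \qed

\section{Conclusion}

The convergence of ByGARS++ follows from the scalar recursions \eqref{eqn:x} and \eqref{eqn:s}. The lower bound \eqref{eqn:lower} takes the place of the usual proof that the fast iterate tracks its equilibrium. Apart from the moment bounds, the loss enters only through the inequality $\dott{g_t,\w_t-\w_*}\ge c\norm{\w_t-\w_*}^2$. The same proof therefore applies to nonconvex losses that satisfy this inequality. It also applies to nonsmooth strongly convex losses, provided that the workers and the server estimate a common $\F_t$-measurable subgradient $g_t$. As in \cite{bygars}, boundedness of the iterates is a hypothesis, and no rate is claimed.

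\appendix

\section{Two examples}

The examples below clarify the scope of the theorem. Neither is needed for its proof.

\subsection{Unbiased gradients alone do not suffice}
\label{app:noise}

The proof in \cite{bygars} uses the bounds $\E_t\norm{u_t}^2,\ \E_t\norm{v_t}^2\le M(1+\norm{\bq_t}^2)$ for a constant $M$. Our proof also works with these in place of the moment bounds in Assumption~\ref{ass:loss}, because $\nabla F$ is bounded on bounded sets and $\E_t\norm{H_t^T\bq_t}^2=s_t^2\norm{g_t}^2+\E_t\norm{u_t}^2$. With no control of the noise, the conclusion fails.

To see this, take $d=2$, $m=1$, $F(\w)=\norm{\w}^2/2$ and $\norm{\w_0}=1$, with exact auxiliary gradients and step sizes in $(0,1)$. Write $\w^\perp$ for $\w$ rotated by a right angle. Let the worker report the unbiased estimate $\w_t\pm\sigma_t\w_t^\perp$, with a fair random sign, where $\sigma_0=0$ and $\sigma_t^2=2/(\gamma_tq_t)-1$ for $t\ge1$. Then $\w_1=\w_0$ and $q_1=\alpha_0$. By induction, for all $t\ge1$,
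\[
    q_{t+1}=(1-\alpha_t)q_t+\alpha_t\in(0,1),\qquad
    \norm{\w_{t+1}}^2=(1-\gamma_tq_t)^2+\gamma_t^2q_t^2\sigma_t^2=1 .
\]
The iterates and the true gradients are bounded, but $\w_t$ does not converge to $\w_*=\mathbf{0}$.

\subsection{An update can point uphill in expectation}
\label{app:tolerance}

Separately from the convergence theorem, \cite[Theorem 1]{bygars} asserts that $\E\dott{g_t,H_t^T\bq_t}\ge0$ for every $t$. This does not hold in general.

Take $d=m=1$, $F(w)=w^2/2$ and $w_0=1$, and let the worker and the server compute exact gradients. Let the worker's multipliers $k_t$ be independent, equal to $1$ with probability $3/4$ and to $-2$ with probability $1/4$, so that their mean is $1/4$. With $\alpha_0=\gamma_1=1/2$ and $\alpha_1=1/3$, the updates \eqref{eqn:update} give
\[
    w_1=1,\qquad q_1=\frac{k_0}{2},\qquad w_2=1-\frac{k_0k_1}{4},\qquad q_2=\frac{k_0+k_1}{3}.
\]
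Thus $(q_2,w_2)$ equals $(\frac23,\frac34)$, $(-\frac13,\frac32)$ or $(-\frac43,0)$, with probabilities $\frac9{16}$, $\frac6{16}$ and $\frac1{16}$ respectively. It follows that
\[
    \E\dott{g_2,H_2^Tq_2}=\frac14\,\E[q_2w_2^2]
    =\frac14\left(\frac9{16}\cdot\frac38-\frac6{16}\cdot\frac34\right)=-\frac9{512}<0 .
\]
The argument in \cite{bygars} drops the past noise when it unrolls the recursion for $s_t$, but this noise is correlated with $\norm{g_t}^2$. The convergence theorem is unaffected, since it needs only the asymptotic bound \eqref{eqn:lower}.

\end{document}
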